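# A Sharp Remainder for the Entropy Power Inequality and the Limit of Deconvolution in Sinkhorn–Talagrand Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Talagrand-type inequality of Wang, Stavrou and Skoglund for Sinkhorn distance contains a numerical term $C$, obtained by splitting the target $Y$ into independent summands. They left open how large $C$ can be made. We study this question for targets on $\mathbb R^n$ with finite entropy and a finite logarithmic moment. First, we prove that the Shannon–Stam deficit of any decomposition of $Y$ with largest weight $a$ is at least $\frac{1-a}{2}I(Y+Y';Y-Y')$, where $Y'$ is an independent copy of $Y$. The constant is optimal for all weights and dimensions. Second, we find the exact supremum of $C$, at every rate, over the targets for which this mutual information is at least a given value. Third, assuming a Poincaré inequality for the sum alone, we bound the deficit below by relative entropy, with a dimension-free constant that is asymptotically optimal as the Poincaré constant grows. Finally, we find the low-rate and high-rate asymptotics of the best $C$ for i.i.d. Cauchy targets and for finite-variance targets with a nondegenerate Gaussian summand.

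## I. Introduction

Sinkhorn distance is the least cost of transporting one measure to another under a bound $R$ on the mutual information of the coupling [2]. For $R=\infty$ it is the Wasserstein distance of optimal transport (OT), which is controlled by Talagrand inequality [3] and its dimensional refinements [4]. Bai, Wu and Özgür [5] treated finite $R$ for a Gaussian reference measure. Wang, Stavrou and Skoglund [1] treated strongly log-concave references by writing the target as an independent sum. Their bound is best when this sum nearly saturates the entropy power inequality (EPI), and they asked for the optimal decomposition [1, Remark 3].

This is a stability question for EPI in which the sum is given and the summands are arbitrary. The usual estimates in relative entropy put their hypotheses on the summands. They require a Poincaré inequality in dimension one [6], [7], and log-concavity in higher dimension [8]–[10]. Maitre [11] recently obtained a dimension-free entropic central limit bound for i.i.d. summands under a Poincaré inequality. Neither property passes from a sum to its summands. Without regularity, stability fails in strong distances [12], though it holds in weaker senses [13], [14]. Sumset inequalities [15] apply to arbitrary summands but are not tight for Gaussians. The three-summand inequality behind Courtade's reverse EPI [16] is tight, and assumes one Gaussian summand.

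Our first contribution is a remainder for EPI that depends only on the law of the sum and has an optimal constant (see Theorem 2). It needs only finite entropies and logarithmic moments. Our second contribution is the resulting exact ceiling for the numerical term of [1], in terms of this remainder (see Theorem 3). We then bound the remainder by relative entropy when the sum satisfies a Poincaré inequality (see Theorem 4). For two families of targets we also solve the problem of [1] asymptotically at both ends of the rate range (see Theorem 5). In particular, the explicit Cauchy term of [1] can be improved in order of magnitude at both ends (see Remark 4).

## II. Notations

Logarithms are natural. We write $h$, $I$ and $D(\cdot\|\cdot)$ for differential entropy, mutual information and KL-divergence. The entropy power of a vector in $\mathbb R^n$ is $N(X)=e^{2h(X)/n}/(2\pi e)$, and $N(X|W)$ is defined in the same way from $h(X|W)$. $J(X)$ is the Fisher information **matrix**. $D(X)$ is the divergence of $X$ from the Gaussian with the same mean and covariance. For a vector field $g$, $\nabla g$ is its Jacobian. A prime on a random vector denotes an independent copy, and $X^\pm=(X\pm X')/\sqrt2$.

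If $\mathbb E\log(1+\|X\|)<\infty$, then $h(X)\in[-\infty,\infty)$ is well defined, with $h(X)=-\infty$ when there is no density. By Fubini's theorem, independent summands of $X$ inherit this moment condition. We call $X$ *admissible* if it satisfies the condition and $h(X)>-\infty$. By subadditivity of entropy, surjective linear images of admissible vectors are admissible. This makes the entropies in our chain rules finite.

## III. Known Results on OT

The quadratic Sinkhorn distance is
$$
\mathcal W_2^2(P_X,P_Y;R)=\inf\{\mathbb E\|X-Y\|^2:\ I(X;Y)\le R\},
$$
where the infimum is over couplings of $P_X$ and $P_Y$.

**Theorem 1** ([1, Theorem 3] and its proof). *Let $dP_X=e^{-V}dx$ with $V\in C^2$ and $\nabla^2V\ge\lambda I_n$, $\lambda>0$, and let $P_Y\ll P_X$. Suppose $Y=Y_1+Y_2$ with independent summands, $\mathbb E[Y_2]=0$ and $h(Y)-h(Y_2)\le R$. Then, with $C=\sqrt{N(Y_1)/N(Y)}$,*
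$$
\frac\lambda2\mathcal W_2^2(P_X,P_Y;R)\le \mathbb E[V(Y)]-\mathbb E[V(X)]+n-nC\,e^{\frac1n(h(Y)-h(X))}. \tag{1}
$$

For standard Gaussian $P_X$, it is shown in [5] that (1) holds with $C=\sqrt{1-e^{-2R/n}}$, without any decomposition of $Y$.

## IV. Entropy Power Inequality and Deconvolution

Let $U_1,\dots,U_m$ be independent and admissible, and let $a_i>0$ sum to one. The Shannon–Stam form of EPI [17], [18] is
$$
\delta:=h\Big(\sum_i\sqrt{a_i}\,U_i\Big)-\sum_i a_ih(U_i)\ge0. \tag{2}
$$
By averaging, (2) holds for conditional entropies when the $U_i$ are conditionally independent. Optimizing the weights gives superadditivity of $N$, conditionally as well.

Throughout, $0<R<\infty$ and $s:=e^{-2R/n}$. The problem posed in [1, Remark 3] is to find
$$
C^*(P_Y,R)^2=\sup\left\{\frac{N(Y_1)}{N(Y)}:\ Y\overset{d}{=}Y_1+Y_2,\ \ Y_1,Y_2\text{ independent},\ \ \frac{N(Y_2)}{N(Y)}\ge s\right\}. \tag{3}
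$$
EPI gives $C^{*2}\le1-s$, with equality for Gaussian $Y$.

We measure the non-Gaussianity of an admissible target by
$$
B(Y):=I(Y+Y';Y-Y'),\qquad \kappa(Y):=e^{B(Y)/n}=\frac{\sqrt{N(Y+Y')\,N(Y-Y')}}{2N(Y)}. \tag{4}
$$
The last equality follows from $h(Y^+,Y^-)=2h(Y)$. Both quantities are affine invariant. By the Kac–Bernstein theorem [19], $\kappa(Y)=1$ exactly when $Y$ is Gaussian.

## V. Main Results

We begin with a lower bound for the deficit in (2).

**Theorem 2** (EPI with a sharp remainder). *Let $m\ge2$, and let $U_1,\dots,U_m$ be independent admissible vectors in $\mathbb R^n$. Let $a_i>0$ sum to one, and put $a=\max_i a_i$ and $Y=\sum_i\sqrt{a_i}\,U_i$. Then*
$$
h(Y)-\sum_i a_ih(U_i)\ \ge\ \frac{1-a}{2}\,I(Y+Y';Y-Y'). \tag{5}
$$
*For every $n$ and every choice of weights, the constant $(1-a)/2$ cannot be increased.*

*Proof.* See Appendix A. ∎

**Remark 1** (On Theorem 2). Rotating two independent copies is a standard way to identify Gaussian extremizers [20], [21]. Exchanging summands between copies while conditioning on the total sum is used in the proof of Marton's conjecture [22]. We combine these two ideas with a Brascamp–Lieb inequality, whose weights are chosen so that the unknown entropies $h(U_i^-)$ cancel.

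The next result determines how far optimizing the decomposition can improve (1). For $\kappa\ge1$ define the continuous function
$$
\Psi_\kappa(s)=\begin{cases}1-\kappa s,&0<s\le\frac1{2\kappa},\\[2pt] \dfrac1{4\kappa s},&\frac1{2\kappa}\le s\le\frac12,\\[6pt] \dfrac{1-s}{\kappa},&\frac12\le s<1.\end{cases}
$$

**Theorem 3** (Exact ceiling for the numerical term). *For all $n\ge1$, $\kappa\ge1$ and $0<R<\infty$,*
$$
\sup\big\{C^*(P_Y,R)^2:\ Y\text{ admissible},\ \kappa(Y)\ge\kappa\big\}=\Psi_\kappa(e^{-2R/n}). \tag{6}
$$
*The supremum is approached by mixtures of at most four centered Gaussians.*

*Proof.* Let $\kappa(Y)\ge\kappa$. Take a decomposition as in (3) with $u:=N(Y_1)/N(Y)>0$. For $\theta\in(0,1)$, apply (5) to $Y_1/\sqrt\theta$ and $Y_2/\sqrt{1-\theta}$. This gives
$$
\Big(\frac u\theta\Big)^{\theta}\Big(\frac{s}{1-\theta}\Big)^{1-\theta}\kappa^{\min(\theta,1-\theta)}\le1 .
$$
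In the three ranges of $s$, choose respectively $\theta=1-\kappa s$, $\theta=1/2$ and $\theta=1-s$. Each choice gives $u\le\Psi_\kappa(s)$. The matching examples are in Appendix B. ∎

Since $\Psi_\kappa(s)<1-s$ for $\kappa>1$, we obtain the following.

**Corollary 1.** *If $Y$ is admissible and not Gaussian, then $C^*(P_Y,R)<\sqrt{1-e^{-2R/n}}$ for every $0<R<\infty$.*

**Remark 2** (On Theorem 3). It is suggested in [1, Remark 3] that a small, nearly Gaussian summand brings $C^*$ close to its Gaussian value. Theorem 3 shows that a fixed factor is always lost for a non-Gaussian target. At high rate, $1-C^{*2}$ is at least $\kappa(Y)$ times its Gaussian value. At low rate, $C^{*2}$ is at most $1/\kappa(Y)$ times its Gaussian value.

The term $C_x$ of [1, Theorem 4] comes from a decomposition $X=tX'+X_2$. Hence $C_x\le C^*(P_X,R)$, and the ceiling applies to it too.

For comparison, submodularity for sums [15] gives $N(Y_1)N(Y_2)N(Y+Y')\le N(Y)^3$. For symmetric $Y$ this is $C^{*2}\le1/(2\kappa(Y)s)$, which does not improve on EPI when $\kappa(Y)\le2$.

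We next express the remainder through relative entropy.

**Theorem 4** (Poincaré inequality for the sum only). *Let $Y$ be admissible with finite covariance $\Sigma$. Suppose that*
$$
\operatorname{Var}f(Y)\le c\,\mathbb E[\nabla f(Y)\cdot\Sigma\nabla f(Y)]
$$
*for all $f\in C^1$. Then $B(Y)\ge\frac{2}{c+1}D(Y)$. Consequently, every decomposition of $Y$ as in Theorem 2 satisfies*
$$
h(Y)-\sum_i a_ih(U_i)\ \ge\ \frac{1-a}{c+1}\,D(Y). \tag{7}
$$
*For every $c>1$, every $n$ and all weights, the factor $1/(c+1)$ in (7) cannot be replaced by a number larger than $1/(c-1)$.*

*Proof.* See Appendix C. ∎

**Remark 3** (On Theorem 4). The summands may have different covariances and disconnected supports, and nothing is assumed log-concave. The bound on $B$ uses the projection method of Johnson and Barron [7], of which a dimension-free version appears in [11]. Treating the sum and the difference together gives the asymptotically optimal constant. Theorem 2 is what removes the regularity hypotheses from the summands.

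The last theorem concerns a fixed target. Put $p(Y)=N(Y)(\det J(Y))^{1/n}$, the affine invariant form of the Stam defect.

**Theorem 5** (Low and high rates). *Suppose that either*

1. *$Y$ is the independent sum of a vector with finite second moment and a nondegenerate Gaussian, or*
2. *$Y$ has i.i.d. Cauchy coordinates, in which case $p(Y)=4\pi/e$.*

*Then*
$$
\lim_{R\to\infty}\frac{1-C^*(P_Y,R)^2}{e^{-2R/n}}=p(Y),\qquad \lim_{R\to0}\frac{C^*(P_Y,R)^2}{1-e^{-2R/n}}=\frac1{p(Y)}. \tag{8}
$$

*Proof.* See Appendix D. ∎

**Remark 4** (On the Cauchy term). Splitting a Cauchy law into two Cauchy laws gives $C=1-e^{-R/n}$ [1]. The optimal behavior is
$$
1-C^*\sim\frac{2\pi}{e}\,e^{-2R/n}\quad(R\to\infty),\qquad C^*\sim\sqrt{\frac{eR}{2\pi n}}\quad(R\to0).
$$

## VI. Examples and Discussion

For i.i.d. coordinates, $\kappa$ does not depend on $n$. The table lists the upper bound $\sqrt{\Psi_\kappa(s)}$ on $C^*$, where $\gamma$ is Euler's constant.

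| Coordinates | $\kappa$ | $s=3/4$ | $s=1/2$ | $s=1/4$ |
|---|---|---|---|---|
| Gaussian | $1$ | 0.500 | 0.707 | 0.866 |
| Exponential | $e^{\gamma}$ | 0.375 | 0.530 | 0.745 |
| Cauchy | $2$ | 0.354 | 0.500 | 0.707 |

An individual target can lie far below the ceiling, even when it is nearly Gaussian. The following variant of a classical example [23] shows this. Let $\varphi$ be the standard normal density on $\mathbb R$ and put $f_T(y)=(y-T)^2\varphi(y)/(1+T^2)$. Then $D(f_T\|\varphi)\to0$ as $T\to\infty$.

The moment generating function of $f_T$ is proportional to $(1+(z-T)^2)e^{z^2/2}$. Those of two independent summands are entire of order at most two [23], and the conjugate zeros $T\pm i$ belong to the same one. By Hadamard's theorem the other summand is Gaussian, and it is constant because $f_T(T)=0$. Thus $C^*=0$ at every finite rate.

Our ceilings concern the term produced by independent deconvolution, and are not lower bounds on Sinkhorn distance itself. Corollary 1 shows that decomposing a non-Gaussian target never recovers the constant of [5]. We do not determine $C^*$ for a general fixed target at intermediate rates.

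## Appendix A: Proof of Theorem 2

Take an independent copy of $(U_1,\dots,U_m)$, so that $Y^\pm=\sum_i\sqrt{a_i}\,U_i^\pm$. Put
$$
U^-=(U_1^-,\dots,U_m^-),\qquad \mathcal I=I(Y^+;U^-).
$$

*The sums.* The pairs $(U_i^+,U_i^-)$ are independent. Hence the $U_i^+$ are independent given $U^-$, and the conditional form of (2) gives
$$
\sum_i a_i\,h(U_i^+|U_i^-)\le h(Y^+|U^-)=h(Y^+)-\mathcal I. \tag{9}
$$

*The differences.* For $\sigma\in\{-1,1\}^m$, let $v_\sigma=(\sigma_i\sqrt{a_i})_{i\le m}$. This is a unit vector in $\mathbb R^m$. Exchange $U_i$ and $U_i'$ whenever $\sigma_i=-1$. The exchange preserves the joint law, fixes $Y^+$, and turns $Y^-$ into $\sum_i\sigma_i\sqrt{a_i}\,U_i^-$. Therefore
$$
h\Big(\sum_i\sigma_i\sqrt{a_i}\,U_i^-\,\Big|\,Y^+\Big)=h(Y^-|Y^+).
$$
The average of $v_\sigma v_\sigma^{\mathsf T}$ over $\sigma$ is $\operatorname{diag}(a_i)$. With $e_i$ the standard basis of $\mathbb R^m$, we get
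$$
\sum_\sigma\frac{2^{-m}}{a}\,v_\sigma v_\sigma^{\mathsf T}+\sum_i\Big(1-\frac{a_i}{a}\Big)e_ie_i^{\mathsf T}=I_m .
$$
All coefficients are nonnegative. Apply Lemma 1 (see Appendix E) to the law of $U^-$ given $Y^+$, and average. Since conditioning reduces entropy,
$$
h(U^-|Y^+)\le\frac1a\,h(Y^-|Y^+)+\sum_i\Big(1-\frac{a_i}a\Big)h(U_i^-).
$$
The left side equals $\sum_ih(U_i^-)-\mathcal I$. Rearranging gives
$$
\sum_i a_i\,h(U_i^-)\le h(Y^-|Y^+)+a\,\mathcal I. \tag{10}
$$

*Conclusion.* Add (9) and (10), and use $h(U_i^+,U_i^-)=2h(U_i)$ and $h(Y^+,Y^-)=2h(Y)$. We obtain
$$
2\sum_i a_ih(U_i)\le2h(Y)-(1-a)\,\mathcal I .
$$
As $Y^-$ is a function of $U^-$, we have $\mathcal I\ge B(Y)$. This proves (5).

*Optimality.* Assume $a_1=a$ and fix $d>1$. Let
$$
U_1\sim(1-\varepsilon)\mathcal N(0,I_n)+\varepsilon\,\mathcal N(0,d^{1/\varepsilon}I_n),
$$
and let the other $U_i$ be standard Gaussian. As $\varepsilon\to0$, Lemma 2 gives $N(U_1)\to d$, $N(Y)\to d$ and $N(Y\pm Y')\to2d^2$. Hence $\delta\to(1-a)\frac n2\log d$ and $B(Y)\to n\log d$. ∎

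## Appendix B: Proof of Sharpness in Theorem 3

Let $x_1,x_2>0$ sum to one and let $d_1,d_2\ge1$. Take independent
$$
Y_i\sim(1-\varepsilon)\mathcal N(0,x_iI_n)+\varepsilon\,\mathcal N(0,x_id_i^{1/\varepsilon}I_n),\qquad Y=Y_1+Y_2 .
$$
By Lemma 2, $N(Y_i)\to x_id_i$, $N(Y)\to d_1d_2$ and $N(Y\pm Y')\to2(d_1d_2)^2$. Thus
$$
\Big(\frac{N(Y_1)}{N(Y)},\ \frac{N(Y_2)}{N(Y)},\ \kappa(Y)\Big)\longrightarrow\Big(\frac{x_1}{d_2},\ \frac{x_2}{d_1},\ d_1d_2\Big).
$$
In the three ranges of $s$, choose respectively
$$
(x_2,d_1,d_2)=(\kappa s,\ \kappa,\ 1),\qquad \Big(\frac12,\ \frac1{2s},\ 2\kappa s\Big),\qquad (s,\ 1,\ \kappa).
$$
In each case the limit is $(\Psi_\kappa(s),s,\kappa)$.

Now run this construction with parameters $\tilde\kappa>\kappa$ and $\tilde s\in(s,1)$. For small $\varepsilon$, the constraints in (3) and (6) hold. The supremum in (6) is therefore at least $\Psi_{\tilde\kappa}(\tilde s)$. Let $\tilde\kappa\downarrow\kappa$ and $\tilde s\downarrow s$. ∎

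## Appendix C: Proof of Theorem 4

*Reduction to Fisher information.* By affine invariance, assume $\mathbb EY=0$ and $\Sigma=I_n$. Testing linear functions gives $c\ge1$. For a centered $W$ with identity covariance, put $W_t=e^{-t}W+\sqrt{1-e^{-2t}}\,G$, with $G$ an independent standard Gaussian. De Bruijn's identity states that
$$
D(W)=\int_0^\infty(\operatorname{tr}J(W_t)-n)\,dt .
$$
We have $B(Y)=2D(Y)-D(Y^+)-D(Y^-)$, and $(Y^\pm)_t$ has the law of $(Y_t)^\pm$. The Poincaré constant of $Y_t$ is at most $e^{-2t}c+1-e^{-2t}\le c$.

Fix $t>0$, write $Y$ for $Y_t$, and put
$$
J=J(Y),\quad L=J(Y+Y')+J(Y-Y'),\quad j=\operatorname{tr}J-n,\quad k=\operatorname{tr}(J-L).
$$
The integrand for $B$ is $2k$, and that for $D$ is $j\ge0$. It suffices to prove $k\ge j/(c+1)$.

*Score identities.* Let $\rho,\rho_+,\rho_-$ be the gradients of the log-densities of $Y$, $Y+Y'$, $Y-Y'$. Each of these laws has the form $W+\sigma G$, and Jensen's inequality gives
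$$
\mathbb E\big[\|W-z\|^2\,\big|\,W+\sigma G=z\big]\le\mathbb E\|W-z\|^2 .
$$
Hence the scores grow at most linearly and their Jacobians at most quadratically. This justifies the differentiations and integrations by parts below.

Write $\rho$ for $\rho(Y)$, and define
$$
F=\rho_+(Y+Y')+\rho_-(Y-Y'),\qquad g(y)=\mathbb E[F\,|\,Y=y].
$$
We have $\rho_\pm(Y\pm Y')=\mathbb E[\rho\,|\,Y\pm Y']$ and $\mathbb E[\rho Y^{\mathsf T}]=-I_n$. Exchanging $Y$ and $Y'$ fixes the first term of $F$ and changes the sign of the second. So the two terms are uncorrelated, and each contributes $-I_n/2$ to $\mathbb E[FY^{\mathsf T}]$. It follows that
$$
\mathbb E\|\rho-F\|^2=k,\qquad \mathbb E[g(Y)\rho^{\mathsf T}]=L,\qquad \mathbb E[g(Y)Y^{\mathsf T}]=-I_n. \tag{11}
$$
In particular $k\ge0$, so we may assume $0\le k<j$.

Since $\nabla\rho_-$ is even, integration by parts in $Y$ gives
$$
\mathbb E[F\rho^{\mathsf T}\,|\,Y']=-\nabla g(Y').
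$$
The matrix field $M=\nabla g+L$ is therefore centered and square integrable. It is symmetric, because $\nabla g$ is an average of Hessians.

*Projection.* Put
$$
P=M(Y')J^{-1}\rho,\qquad Q=\rho-g(Y)=\mathbb E[\rho-F\,|\,Y].
$$
As $\mathbb E[P|Y]=0$, the vectors $P$ and $Q$ are orthogonal in $L^2$. From $\mathbb E[(\rho-F)\rho^{\mathsf T}|Y']=J-L+M(Y')$ and the symmetry of $M$, we get
$$
\mathbb E[(\rho-F)\cdot P]=\mathbb E\|P\|^2=\mathbb E\|J^{-1/2}M(Y)\|_{\rm HS}^2 .
$$
Expanding $\mathbb E\|\rho-F-P-Q\|^2\ge0$ gives $k\ge\mathbb E\|Q\|^2+\mathbb E\|P\|^2$. Apply the Poincaré inequality to each component of the centered field $J^{-1/2}(g(y)+Ly)$. Then
$$
k\ge\mathbb E\|Q\|^2+\frac1c\,\mathbb E\|J^{-1/2}(g(Y)+LY)\|^2. \tag{12}
$$
Both $\rho+Y$ and $J^{-1/2}(\rho+JY)$ have second moment $j$. By (11),
$$
\mathbb E[Q\cdot(\rho+Y)]=k,\qquad \mathbb E\big[J^{-1/2}(g(Y)+LY)\cdot J^{-1/2}(\rho+JY)\big]=\operatorname{tr}L-n=j-k .
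$$
Cauchy–Schwarz inequality in (12) now yields
$$
k\ge\frac{k^2}{j}+\frac{(j-k)^2}{cj}.
$$
This is $ck(j-k)\ge(j-k)^2$, so $k\ge j/(c+1)$. The bound on $B$ follows, and (7) follows from (5).

*Optimality.* By taking i.i.d. coordinates, it is enough to treat $n=1$. Assume $a_1=a$, and let $\varepsilon=1/c$ and $0<\sigma<1$. Take $U_i\sim\mathcal N(0,\sigma^2)$ for $i\ge2$, and
$$
U_1\sim(1-\varepsilon)\mathcal N(0,\sigma^2)+\varepsilon\,\mathcal N\Big(0,\frac{1-(1-a)\sigma^2}{a}\Big).
$$
Then $Y\sim(1-\varepsilon)\mathcal N(0,\sigma^2)+\varepsilon\mathcal N(0,1)$.

In each component, apply the Gaussian Poincaré inequality to the odd extensions of $f-f(0)$ from the two half-lines. This gives
$$
\operatorname{Var}f(Y)\le\mathbb E(f(Y)-f(0))^2\le\mathbb E|\nabla f(Y)|^2 .
$$
Since $\operatorname{Var}Y\ge1/c$, the hypothesis of the theorem holds.

As $\sigma\to0$, both $h(Y)$ and $h(U_1)$ equal $(1-\varepsilon)\log\sigma+O(1)$. Hence
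$$
\frac{\delta}{D(Y)}=\frac{(1-a)\,\varepsilon\log(1/\sigma)+O(1)}{(1-\varepsilon)\log(1/\sigma)+O(1)}\longrightarrow\frac{1-a}{c-1}. \qquad∎
$$

## Appendix D: Proof of Theorem 5

Write $p=p(Y)$ and $J=J(Y)$, and let $\rho$ be the score of $Y$. In both cases $J$ is finite and positive definite. We take $Y$ centered in case 1 and standard in case 2. In case 2, $N(Y)=8\pi/e$ and $J=I_n/2$.

*A bound for every decomposition.* For independent copies $W^{(1)},\dots,W^{(\ell)}$ of $W$, put
$$
\Delta_W=(W^{(i)}-W^{(1)})_{2\le i\le\ell},\qquad N_\ell(W)=N(W^{(1)}|\Delta_W).
$$
Let $Y=X+Z$ with independent admissible summands. Conditioning additionally on all the $Z^{(i)}$ shows that $N_\ell(Y)\ge N_\ell(X)$.

Next, add the same $Z$ to $\ell$ copies of $X$. The results are conditionally independent given $Z$. Together with the conditional EPI, this gives
$$
\begin{aligned}
\ell\,(h(Y)-h(X))&\ge I(Z;X^{(1)}+Z,\dots,X^{(\ell)}+Z)\\
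&=h(X^{(1)}+Z|\Delta_X)-h(X^{(1)}|\Delta_X)\\
&\ge\frac n2\log\Big(1+\frac{N(Z)}{N_\ell(Y)}\Big).
\end{aligned}
$$
Put $q_\ell=N(Y)/(\ell N_\ell(Y))$. Using the last inequality with $Z=Y_2$ and then with $Z=Y_1$, we find
$$
C^{*2}\le(1+\ell q_\ell s)^{-1/\ell},\qquad C^{*2}\le\frac{s^{-\ell}-1}{\ell q_\ell}.
$$
Therefore, for every $\ell$,
$$
\liminf_{s\to0}\frac{1-C^{*2}}{s}\ge q_\ell,\qquad \limsup_{s\to1}\frac{C^{*2}}{1-s}\le\frac1{q_\ell}. \tag{13}
$$

*The limit of $q_\ell$.* We show that $\liminf q_\ell\ge p$ along odd $\ell$. This is a form of the classical efficiency of location estimators [24], and we prove it with a one-step estimator.

Let $\hat\theta$ be the sample mean of $Y^{(1)},\dots,Y^{(\ell)}$ in case 1, and the coordinatewise median in case 2. The variables $\ell\|\hat\theta\|^2$ are uniformly integrable for large $\ell$. For the mean, this follows from the central limit theorem and the constancy of $\ell\,\mathbb E\|\hat\theta\|^2$. For the median, the Chernoff bound
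$$
\mathbb P(|\hat\theta_1|>r)\le2\big(1-(\tfrac2\pi\arctan r)^2\big)^{\ell/2}
$$
gives $\mathbb E\|\hat\theta\|^4=O(\ell^{-2})$.

Let $\phi=\psi-\mathbb E\psi(Y)$ with $\psi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, and suppose $A=\mathbb E\nabla\phi(Y)$ is invertible. Define
$$
T_\ell=\hat\theta+\frac1\ell A^{-1}\sum_i\phi(Y^{(i)}-\hat\theta).
$$
Then $AT_\ell=\frac1\ell\sum_i\phi(Y^{(i)})+E_\ell\hat\theta$, where
$$
E_\ell=A-\frac1\ell\sum_i\int_0^1\nabla\phi(Y^{(i)}-r\hat\theta)\,dr .
$$
The matrices $E_\ell$ are uniformly bounded and tend to zero in probability. Uniform integrability gives $\ell\,\mathbb E\|E_\ell\hat\theta\|^2\to0$. Hence
$$
\ell\,\mathbb E[T_\ell T_\ell^{\mathsf T}]\to A^{-1}\operatorname{Cov}(\phi(Y))A^{-\mathsf T}.
$$
Since $T_\ell-Y^{(1)}$ is a function of $\Delta_Y$,
$$
N_\ell(Y)=N(T_\ell|\Delta_Y)\le\big(\det\mathbb E[T_\ell T_\ell^{\mathsf T}]\big)^{1/n}.
$$
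Now let $\psi\to-\rho$ in $L^2(P_Y)$. Both $A=-\mathbb E[\phi(Y)\rho(Y)^{\mathsf T}]$ and $\operatorname{Cov}(\phi(Y))$ tend to $J$. Thus $\limsup\ell N_\ell(Y)\le(\det J)^{-1/n}$, and (13) holds with $p$ in place of $q_\ell$.

*Matching decompositions.* It suffices to find, for each $q>p$, decompositions $Y=X_t+Z_t$ for all small $t>0$ such that
$$
\frac{N(Z_t)}{N(Y)}\ge t-o(t),\qquad \frac{N(X_t)}{N(Y)}\ge1-qt. \tag{14}
$$
Indeed, as $s\to0$ we take $Y_2=Z_t$ with $t=(q/p)s$. As $s\to1$ we take $Y_1=Z_t$ with $t=(1-s)/q$. Letting $q\downarrow p$ gives the bounds opposite to (13).

In case 1, split $Z_t\sim\mathcal N(0,tpJ^{-1})$ off the Gaussian summand. Then $N(Z_t)=tN(Y)$. De Bruijn's identity gives $h(Y)-h(X_t)=\frac n2pt+o(t)$, so (14) holds.

In case 2 we work coordinatewise, so let $n=1$. Fix $\eta\in(0,1)$ and write $Y=Y_0+\sqrt T\,G$ with independent variables. Here $Y_0$ is Cauchy of scale $1-\eta$, $G$ is standard Gaussian, and $T$ is positive $\frac12$-stable with Lévy measure $\eta(2\pi x^3)^{-1/2}dx$.

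Put $\mu=tN(Y)$. Multiplying this Lévy measure by $e^{-\eta^2x/(2\mu^2)}\le1$ gives the Lévy measure of an inverse Gaussian variable $S$, for which
$$
\mathbb ES=\mu,\qquad \mathbb E[1/S]=\mu^{-1}+\eta^{-2}.
$$
So $T\overset d=S+\tilde S$ with $\tilde S\ge0$ independent of $S$. With independent standard Gaussians $G_1,G_2$, take
$$
Z_t=\sqrt S\,G_1,\qquad X_t=Y_0+\sqrt{\tilde S}\,G_2 .
$$
Conditioning on $S$ and using Jensen's inequality,
$$
N(Z_t)\ge e^{\mathbb E\log S}\ge\frac1{\mathbb E[1/S]}=\mu-O(\mu^2).
$$
The divergence between two Cauchy laws of scale $b$ with centers at distance $z$ is $\log(1+z^2/(4b^2))$. By data processing,
$$
h(Y)-h(X_t)\le I(Z_t;Y_0+Z_t)\le\mathbb E\log\Big(1+\frac{Z_t^2}{4(1-\eta)^2}\Big)\le\frac{\mu}{4(1-\eta)^2}.
$$
Since $p=N(Y)/2$, we get $N(X_t)/N(Y)\ge1-pt/(1-\eta)^2$. For small $\eta$ this proves (14). ∎

## Appendix E: Useful Lemmas

**Lemma 1** (Geometric Brascamp–Lieb inequality [25], [26]). *Let $v_j\in\mathbb R^m$ be finitely many unit vectors, and let $c_j\ge0$ satisfy $\sum_jc_jv_jv_j^{\mathsf T}=I_m$. Every admissible $W=(W_1,\dots,W_m)\in(\mathbb R^n)^m$ satisfies*
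$$
h(W)\le\sum_jc_j\,h\Big(\sum_iv_{j,i}W_i\Big).
$$

*Proof.* The functional form [25] states that $\int\prod_jf_j(\sum_iv_{j,i}w_i)^{c_j}\,dw\le1$ for probability densities $f_j$ on $\mathbb R^n$. Take $f_j$ to be the density of $\sum_iv_{j,i}W_i$ and apply Gibbs' inequality. ∎

The next lemma concerns Gaussian mixtures with a rare, very wide component. Mixtures of this kind were used in [12] to disprove stability of EPI.

**Lemma 2.** *Fix finitely many $x_j>0$ and $d_j\ge1$. Let $\xi_j\sim\mathrm{Bernoulli}(\varepsilon)$ and $G_j\sim\mathcal N(0,I_n)$ all be independent, and put $W=\sum_j\pm(x_jd_j^{\xi_j/\varepsilon})^{1/2}G_j$ with any fixed signs. Then*
$$
\lim_{\varepsilon\to0}N(W)=\Big(\sum_jx_j\Big)\prod_jd_j .
$$

*Proof.* We have $0\le h(W)-h(W|\xi)\le H(\xi)\to0$, where $H$ is discrete entropy. Also $\log N(W|\xi)=\mathbb E\Lambda$ with $\Lambda=\log\sum_jx_jd_j^{\xi_j/\varepsilon}$.

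With probability $1-O(\varepsilon)$, all $\xi_j$ vanish and $\Lambda=\log\sum_jx_j$. For each $j$, with probability $\varepsilon+O(\varepsilon^2)$ only $\xi_j$ equals one, and then $\Lambda=\varepsilon^{-1}\log d_j+O(1)$. The remaining event has probability $O(\varepsilon^2)$, and on it $\Lambda=O(1/\varepsilon)$. Hence $\mathbb E\Lambda\to\log\sum_jx_j+\sum_j\log d_j$. ∎
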